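# Complexity of Overlap Conditions for Alignment Algorithms with Mixed Dimensions

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Ye and Zhi proved that the null space of the alignment matrix recovers the coordinates of data with mixed dimensions whenever the covering is fully overlapped. We study how far this condition can be improved. The data lie in a $d$-dimensional region, with $d\ge2$ fixed, and on two flat branches, neither contained in the other. Local coordinates are exact and the covering is arbitrary. We show that recognizing fully overlapped coverings is NP-complete, even with one branch. We then encode the null space of any integer polynomial matrix in that of an alignment matrix whose subsets have at most $2d+1$ points. It follows that deciding recovery for all samples in general position is complete for the universal theory of the reals. Deciding recovery for almost all samples is equivalent to Edmonds' symbolic determinant problem, so an efficient exact criterion, which is known in the absence of branches, would imply circuit lower bounds. We extend the construction to semi-supervised alignment and to infinitesimal rigidity in the plane.

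## 1. INTRODUCTION

In manifold learning, one observes points $f(\tau_1),\dots,f(\tau_N)$, where $f$ is an unknown local isometry, and seeks the coordinates $\tau_v\in\mathbb R^d$. The LTSA method [1] covers the data by subsets, computes coordinates on each subset, and assembles them into an alignment matrix. With exact local coordinates, the method succeeds when the null space of this matrix contains only the affine functions of the $\tau_v$.

Ye, Zha and Li [2] proved that this happens if the covering is *fully overlapped*. Ye and Zhi [3] extended the condition and the theorem to subsets of different dimensions. Their motivating case is a manifold with lower dimensional branches, such as face images whose pan and tilt angles fill a rectangle and a segment of zero tilt. It is natural to ask for a condition that is both necessary and sufficient.

Without branches, there is a good answer. Recovery is the affine rigidity of a hypergraph [4, 5]. For generic points it is characterized by Whiteley's counting theorem in scene analysis [6], and it can be tested by an efficient deterministic algorithm [5, Remark 3.9]. Connections between scene analysis and liftings of matroids are studied in [7]. For the related problem of infinitesimal rigidity in the plane, a counting criterion and a polynomial time algorithm exist even when one prescribed set of points is collinear [8, 9]. Raz and Wigderson [10] treat generic planar rigidity as a tractable case of symbolic determinant testing.

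In this paper, we show that branches obstruct such an answer for the alignment matrix. We prove three results for data with two flat branches, neither contained in the other.

1. The condition of [3] is NP-complete to check, although its equal-dimension predecessor can be checked in polynomial time. One branch suffices for this result.
2. The weakest sufficient condition that depends only on dimensions of subsets is complete for the universal theory of the reals. In particular, it is coNP-hard.
3. The exact condition for almost all samples is equivalent to deciding whether a symbolic determinant is nonzero. By [11], an analogue of Whiteley's theorem would imply circuit lower bounds.

As in the null space theorem of [3], coverings are arbitrary. Ours are not nearest neighbor coverings, and some points belong to many subsets. Encoding arithmetic by incidences goes back to von Staudt and underlies Mnëv's universality theorem [12]. The difficulty here is that only two flats are prescribed and the points are otherwise free, so no intersection points can be constructed. We arrange instead for the positions of the auxiliary points to cancel.

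The paper is organized as follows. Section 2 defines the model. Section 3 treats the fully overlapped condition, and Section 4 treats the null space. Section 5 gives two extensions. Examples and concluding remarks are in Sections 6 and 7.

**NOTATION.** The vector of all ones is $e$. A flat is an affine subspace, and $\operatorname{aff}$ denotes the affine hull. The dimension of a point set is that of its affine hull, with $\dim\emptyset=-1$. Reductions are deterministic polynomial time many-one reductions, and two problems are *equivalent* if each reduces to the other.

## 2. ALIGNMENT MATRIX FOR DATA WITH BRANCHES

Fix $d\ge2$ and flats $F,G\subset\mathbb R^d$, defined over $\mathbb Q$, of dimensions $p,q\in\{1,\dots,d-1\}$. We assume that $F\not\subset G$ and $G\not\subset F$. The simplest case is the pair of coordinate axes in the plane.

**Definition 2.1**
A *pattern* is a set $V=V_0\sqcup V_F\sqcup V_G$ of $N$ indices with a covering by nonempty subsets $I_1,\dots,I_s$. A *sample* assigns to each $v\in V$ a point $\tau_v$, which lies in $\mathbb R^d$, $F$ or $G$ according as $v$ lies in $V_0$, $V_F$ or $V_G$. Indices in $V_0$ are called *body* indices.

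For $S\subset V$, write $\dim(S)=\dim\{\tau_v:v\in S\}$, and let $\delta(S)$ be its largest value over all samples. A sample is in *general position* if $\dim(S)=\delta(S)$ for every $S$.

Almost all samples are in general position. Statements about almost all samples below are unaffected if the points are confined to nonempty relatively open parts of $\mathbb R^d$, $F$ and $G$. The number $\delta(S)$ depends only on how many indices of each type $S$ has, counted up to $d+1$, so it can be read from a fixed table.

Let $T=[\tau_v]_{v\in V}$, let $E_i$ be the selection matrix of $I_i$, and let $T_i=TE_i$. The alignment matrix is
$$\Phi=\sum_{i=1}^sE_iP_iE_i^T,$$
where $P_i$ is the orthogonal projection with null space $\operatorname{span}[e,T_i^T]$. Since each term is positive semidefinite,
$$\operatorname{null}(\Phi)=\{z\in\mathbb R^V:\ z_v\text{ is an affine function of }\tau_v\text{ on each }I_i\}.\tag{1}$$
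The *defect* is $\dim\operatorname{null}(\Phi)-\operatorname{rank}[e,T^T]$. A sample is *recovered* if its defect is zero.

Two sets $S,S'$ may be *merged*, that is, replaced by their union, if
$$\dim(S\cap S')=\min\{\dim(S),\dim(S')\}.$$
A covering is *fully overlapped* if successive merges reduce it to one set. This restates [3, Definitions 3.2 and 3.3]. By [3, Theorem 3.1], a sample with a fully overlapped covering is recovered.

We consider three properties of a pattern.

* **(P1)** The covering is fully overlapped for samples in general position.
* **(P2)** Every sample in general position is recovered.
* **(P3)** Almost every sample is recovered.

Thus (P1) implies (P2), and (P2) implies (P3). A condition that depends only on dimensions of subsets cannot distinguish between samples in general position. If such a condition is sufficient for recovery, it therefore implies (P2). In this sense (P2) is the best possible replacement for (P1).

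**Lemma 2.1**
From a pattern one can compute in polynomial time an integer $\rho$ and a matrix $B$, whose entries are affine functions of the sample with rational coefficients, such that the following are equivalent:

1. (P3) holds.
2. Some sample in general position is recovered.
3. The generic rank of $B$ is at least $\rho$.

**Proof:** Let $B$ be the matrix of the equations $z_v=[1,\tau_v^T]a_i$, for $v\in I_i$, in the unknowns $z\in\mathbb R^V$ and $a_i\in\mathbb R^{d+1}$. By (1), its nullity is $\dim\operatorname{null}(\Phi)+\sum_i(d-\dim(I_i))$. In general position, the defect is therefore $\rho-\operatorname{rank}B$, where
$$\rho=N-\delta(V)-1+\sum_i(\delta(I_i)+1).$$
A minor of $B$ that is nonzero at one sample is nonzero at almost all samples. The equivalences follow. ∎

## 3. FULLY OVERLAPPED COVERINGS

A lower dimensional subset may be mergeable with several others, but it can be used only once. This forces choices.

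**Theorem 3.1**
Deciding (P1) is NP-complete. It is NP-hard even for patterns that have $V_G=\emptyset$ and satisfy (P2).

**Proof:** A sequence of merges is a certificate, so the problem is in NP. For hardness we reduce from satisfiability. When $V_G=\emptyset$,
$$\delta(S)+1=\min\{|S|,\ |S\cap V_0|+p+1,\ d+1\}.\tag{2}$$
It suffices to treat $d=2$ and $p=1$. Indeed, take a planar pattern and add the same $p-1$ new indices of type $F$ and $d-1-p$ new body indices to every subset. By (2), every dimension in the merging rule increases by $d-2$. In the plane, a set has dimension two exactly when it has at least three indices, one of which is a body index.

Take a formula in conjunctive normal form with nonempty clauses $1,\dots,m$. By inserting unit clauses in new variables, we may assume that consecutive clauses share no literal. Below, $\nu$ ranges over the variables and $\ell$ over the literals.

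The indices of type $F$ are $o,o',a_\ell,a'_\ell,c_\ell$. The body indices are $g_\ell,u_\ell,u'_\ell,h_0,\dots,h_m,h'$. The subsets are
$$\begin{aligned}
L_\nu&=\{a_\ell,a'_\ell,c_\ell:\ \ell\in\{\nu,\bar\nu\}\},& M&=\{o,o',h_0\}\cup\{g_\ell:\text{all }\ell\},\\
A_\ell&=\{o,o',a_\ell,a'_\ell,u_\ell,u'_\ell\},& C_\ell&=\{c_\ell,g_\ell,u_\ell,u'_\ell\},\\
K&=\{o,o',h_m,h'\},& R_\ell&=\{h_m,h',g_\ell,u_\ell\},
\end{aligned}$$
together with $D_{j\ell}=\{h_{j-1},h_j,u_\ell,u'_\ell\}$ for each literal $\ell$ of clause $j$.

The $L_\nu$ are pairwise disjoint and have dimension one. All other subsets have dimension two, and any two of them share at most two indices.

*Suppose that the formula has a satisfying assignment.* For each variable $\nu$, let $\ell$ be its true literal. Merge $L_\nu$ with $A_\ell$ through $a_\ell,a'_\ell$. Merge the result with $C_\ell$ through $c_\ell,u_\ell,u'_\ell$, and then with the set containing $M$ through $o,o',g_\ell$. Now merge into this set, in order:

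1. for $j=1,\dots,m$, one $D_{j\ell}$ with $\ell$ true, through $h_{j-1},u_\ell,u'_\ell$;
2. $K$, through $o,o',h_m$;
3. every $R_\ell$, through $h_m,h',g_\ell$;
4. every remaining $A_\ell$, through $o,o',u_\ell$.

The set is now $V$, so it absorbs the remaining subsets. Hence (P1) holds.

*Suppose that (P1) holds,* and fix a complete sequence of merges. Declare $\ell$ true if some step merges the two original subsets $L_\nu$ and $A_\ell$ with each other. This happens for at most one literal of each variable. Assign the remaining variables arbitrarily.

Assume that some clause is false, and let $j^*$ be the first such clause. Let $\mathcal C$ consist of $M$, all $L_\nu$, the sets $A_\ell,C_\ell$ with $\ell$ true, and the sets $D_{j\ell}$ with $\ell$ true and $j<j^*$. Let $W$ be their union. The body indices of $W$ are the $g_\ell$, the $u_\ell,u'_\ell$ with $\ell$ true, and $h_0,\dots,h_{j^*-1}$.

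Every subset outside $\mathcal C$ meets $W$ in dimension at most one:

* If $\ell$ is false, then $A_\ell\cap W\subset V_F$, $\ C_\ell\cap W=\{c_\ell,g_\ell\}$, and $D_{j\ell}\cap W\subset\{h_{j-1},h_j\}$.
* If $\ell$ is true and $D_{j\ell}\notin\mathcal C$, then $j>j^*$, so $D_{j\ell}\cap W=\{u_\ell,u'_\ell\}$.
* We have $K\cap W=\{o,o'\}$ and $R_\ell\cap W\subset\{g_\ell,u_\ell\}$.

Consider the first merge that involves a subset $S\notin\mathcal C$. It exists because $K\notin\mathcal C$. The partner of $S$ is not another subset outside $\mathcal C$, since both would have dimension two and share at most two indices. So the partner is a union of members of $\mathcal C$.

By the list above, the partner must have dimension one. It is therefore a single $L_\nu$, as these sets cannot be merged with each other. This forces $S=A_\ell$ for a literal $\ell$ of $\nu$. Then $\ell$ is true and $S\in\mathcal C$, a contradiction. The assignment thus satisfies the formula.

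Finally, for any formula, list each $L_\nu$ twice. This does not change (1). The first half of the proof now applies with all literals treated as true. Hence the pattern always satisfies (P2). ∎

The next result shows that the hardness requires both mixed dimensions and the single use of each subset.

**Proposition 3.1**
The following can be decided in polynomial time:

(a) whether (P1) holds, for patterns with $\delta(I_i)=d$ for all $i$;

(b) whether an arbitrary pattern satisfies (P1) after some of its subsets are repeated.

**Proof:** For (a), merge until no merge is possible. By induction, each fully overlapped subcollection lies within one of the final groups. Otherwise, the unions of two groups would meet in dimension $d$. So (P1) holds exactly when one group remains.

For (b), start with $K_i=I_i$. While there are $i,j$ with $\delta(K_i\cap K_j)=\delta(K_j)$ and $K_j\not\subset K_i$, replace $K_i$ by $K_i\cup K_j$. There are at most $sN$ steps. Each $K_i$ keeps its dimension and is the union of a fully overlapped collection with repetitions.

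At termination, the union $S$ of any such collection lies in some $K_i$ with $\delta(K_i)=\delta(S)$. To see this by induction, let $S\subset K_i$ and $S'\subset K_j$ be as stated, with $\delta(S\cap S')=\delta(S')$. Then $\delta(K_i\cap K_j)=\delta(K_j)$, so $K_j\subset K_i$ and $S\cup S'\subset K_i$. Thus the answer is yes exactly when some $K_i$ equals $V$. ∎

Since repetitions do not change (1), the condition in (b) still guarantees recovery.

## 4. NULL SPACE OF ALIGNMENT MATRIX

We now turn to (P2) and (P3). We first identify a class of linear systems that the alignment matrix can represent, and then show that this class is universal.

**Definition 4.1**
A *slope system* has unknowns $x_0,\dots,x_a$, $\ y_0,\dots,y_b$, and $w_u$ for $u$ in a finite set $U$ of labels. It is specified by a list of triples $(u,i,j)$ in which every label occurs. Given numbers $t_u$, called slopes, its equations are
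$$x_0=y_0=0,\qquad y_j=t_ux_i+w_u\quad\text{for each triple }(u,i,j).\tag{3}$$

We associate a pattern with a slope system. Let $r=\dim\operatorname{aff}(F\cup G)$. Since neither flat contains the other, $r>\max\{p,q\}$. Take the following disjoint sets of indices:

* $X_0,\dots,X_a$, each with $q+1$ indices of type $G$;
* $Y_0,\dots,Y_b$, each with $p+1$ indices of type $F$;
* $Z$, $Z_F$, $Z_G$, with $d-r$, $\ r-1-p$, $\ r-1-q$ body indices, respectively;
* $U$, regarded as a set of body indices.

For two lines in the plane, $Z$, $Z_F$ and $Z_G$ are empty. Put
$$H_F=Y_0\cup Z_F\cup Z,\qquad H_G=X_0\cup Z_G\cup Z,\qquad H=H_F\cup H_G.$$
The covering consists of
$$H,\qquad H_F\cup X_i\ \ (i\ge1),\qquad H_G\cup Y_j\ \ (j\ge1),\qquad X_i\cup Y_j\cup Z\cup\{u\}\ \text{ for each triple}.\tag{4}$$
Each of these sets has at most $2d+1$ indices.

In general position, every $X_i$ spans $G$, every $Y_j$ spans $F$, and $X_i\cup Y_j\cup Z$ spans $\mathbb R^d$. The sets $H_F$ and $H_G$ have $d$ indices each. They span hyperplanes $\{\varphi=0\}\supset F$ and $\{\gamma=0\}\supset G$, where $\varphi$ and $\gamma$ are affine functions.

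Since $\varphi$ vanishes on $F$ and on $Z$, it does not vanish identically on $G$. Likewise, $\gamma$ does not vanish identically on $F$. Hence $\varphi$ and $\gamma$ are linearly independent, and all sets in (4) have dimension $d$. For $u\in U$, general position keeps $\tau_u$ off both hyperplanes, so we may define
$$t_u=-\varphi(\tau_u)/\gamma(\tau_u)\ne0.\tag{5}$$

**Lemma 4.1**
For every sample in general position, the defect of the covering (4) equals the dimension of the solution space of (3) with the slopes (5).

**Proof:** Each null vector agrees on $H$ with a unique affine function. The defect is therefore the dimension of the space of null vectors $z$ that vanish on $H$.

Let $z$ vanish on $H$. It is affine on $H_F\cup X_i$ exactly when $z=x_i\varphi$ on $X_i$ for some number $x_i$, and this number is unique. Similarly, it is affine on $H_G\cup Y_j$ exactly when $z=y_j\gamma$ on $Y_j$ for a unique $y_j$. These formulas also hold on $X_0$ and $Y_0$, with $x_0=y_0=0$.

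On $X_i\cup Y_j\cup Z$, the vector $z$ then agrees with $x_i\varphi+y_j\gamma$ and with no other affine function. The subset belonging to $(u,i,j)$ thus imposes precisely the equation
$$z_u=x_i\varphi(\tau_u)+y_j\gamma(\tau_u).$$
With $w_u=z_u/\gamma(\tau_u)$, this is (3). ∎

In the following, $A(\xi)$ is a matrix whose entries are integer polynomials in $\xi_1,\dots,\xi_k$. They are written as sums of monomials, with coefficients in binary and exponents in unary.

**Lemma 4.2**
Given $A$, one can construct in polynomial time a slope system whose labels include $0,1,\dots,k+d$ and which has the following property. If all slopes are nonzero and $t_0,t_{k+1},\dots,t_{k+d}$ are not all equal, then its solution space is isomorphic to $\operatorname{null}A(t_1/t_0,\dots,t_k/t_0)$.

**Proof:** Include the triples $(l,0,0)$ for $0\le l\le k+d$. They give $w_l=0$. Put $\xi_l=t_l/t_0$ for $1\le l\le k+d$.

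We impose three kinds of relations on unknowns $y,y',y''$ taken from among the $y_j$. Each use introduces new auxiliary unknowns, and these will be uniquely determined by the old ones.

*Multiplication.* With a new unknown $x$, impose $y=t_0x$ and $y'=t_lx$. This determines $x$ and expresses
$$y'=\xi_ly.\tag{6}$$

*Affine combination.* Let $\alpha=\xi_l$. With a new label $u$ and new unknowns $x,x',\tilde y$, impose
$$y=t_ux_0+w_u,\qquad y'=t_ux+w_u,\qquad \tilde y=t_lx,\qquad \tilde y=t_0x',\qquad y''=t_ux'+w_u.$$
The first four equations determine $w_u=y$, then $x=(y'-y)/t_u$, then $\tilde y$, and then $x'=\alpha x$. In the last equation the uncontrolled slope $t_u$ cancels, leaving
$$y''=(1-\alpha)y+\alpha y'.\tag{7}$$

*Addition.* With new $y$-unknowns $v_1,v_2,v_3$, use (6) and (7) to impose
$$v_1=(1-\alpha)y'+\alpha y_0,\qquad v_1=\alpha v_2,\qquad v_3=(1-\alpha)y+\alpha v_2,\qquad v_3=(1-\alpha)y''+\alpha y_0.$$
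Since $\alpha\ne0$, the first three equations determine $v_1,v_2,v_3$. The last becomes
$$(1-\alpha)(y+y'-y'')=0.$$
Do this for each of $\alpha=\xi_{k+1},\dots,\xi_{k+d}$. At least one of these numbers differs from $1$, so together the relations express $y''=y+y'$. Solving this relation for $y$ also gives subtraction.

Let $A$ have $n$ columns. Starting from unknowns $y_1,\dots,y_n$, compute the entries of $A(\xi)(y_1,\dots,y_n)^T$ by multiplications (6), additions and subtractions. Use a new unknown for each intermediate value, and obtain integer multiples by repeated doubling and adding. Finally, set each entry equal to $y_0+y_0$.

The system has polynomial size. All unknowns are determined by $y_1,\dots,y_n$, which are subject only to $A(\xi)(y_1,\dots,y_n)^T=0$. ∎

Call $\xi\in\mathbb R^k$ *admissible* if the numbers $0,1,\xi_1,\dots,\xi_k$ are distinct. We can now state the main construction.

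**Theorem 4.1**
Given $A$, one can construct in polynomial time a pattern whose subsets have at most $2d+1$ indices and for which the following holds. There is a map $T\mapsto\xi(T)\in\mathbb R^k$, defined on samples in general position, such that:

(a) $\dim\operatorname{null}(\Phi)=d+1+\dim\operatorname{null}A(\xi(T))$, and the last term is the defect;

(b) every admissible $\xi$ equals $\xi(T)$ for some sample in general position.

**Proof:** Apply (4) to the system of Lemma 4.2, and let $\xi_l(T)=t_l/t_0$ with the slopes (5). This ratio does not depend on the scaling of $\varphi$ and $\gamma$.

If $t_0,t_{k+1},\dots,t_{k+d}$ had a common value $t$, then the nonzero affine function $\varphi+t\gamma$ would vanish at $d+1$ body points. This is impossible in general position. Part (a) now follows from Lemmas 4.1 and 4.2.

For (b), we place the points one at a time, starting with $H$ in general position. Suppose that the placed points are in general position, and that the next point $\tau_v$ must lie in $E\in\{\mathbb R^d,F,G\}$. We claim that general position is preserved if

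($*$) $\tau_v$ avoids every flat that is spanned by placed points and does not contain $E$.

Let $S_E$ be $H$, $Y_0$ or $X_0$, respectively, so that $S_E$ spans $E$. For any set $S$ of placed indices, ($*$) gives
$$\dim(S\cup\{v\})=\min\{\delta(S)+1,\ \delta(S\cup S_E)\}.$$
The right side bounds $\dim(S\cup\{v\})$ in every sample in general position. It therefore equals $\delta(S\cup\{v\})$, which proves the claim.

The function $\varphi+t\gamma$ is constant for at most one $t$. Choose $t_0\ne0$ so that $t_0$ and the numbers $t_l=\xi_lt_0$, for $1\le l\le k$, avoid this value. As $\xi$ is admissible, the sets
$$\Pi_l=\{\varphi+t_l\gamma=0\},\qquad 0\le l\le k,$$
are distinct hyperplanes. We place $\tau_l$ on $\Pi_l$ and off the other ones, for $l=0,\dots,k$ in turn.

At step $l$, any placed point on $\Pi_l$ belongs to $H$. One of $\varphi,\gamma$ vanishes there, and since $t_l\ne0$, both do. Such points lie in a flat of dimension at most $d-2$. Hence $\Pi_l$ is not spanned by placed points, and so it is contained in no proper flat spanned by them. Almost every point of $\Pi_l$ therefore satisfies ($*$) and avoids the other hyperplanes.

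The remaining points can be placed subject only to ($*$). The resulting sample has $\xi(T)=\xi$. ∎

*Edmonds' problem* [13] asks whether $\det(A_0+\xi_1A_1+\dots+\xi_kA_k)$ is a nonzero polynomial, for given square integer matrices $A_0,\dots,A_k$.

**Theorem 4.2**
Deciding (P3) is equivalent to Edmonds' problem, even when every subset has at most $2d+1$ indices.

**Proof:** Apply Theorem 4.1 to $A(\xi)=A_0+\sum_l\xi_lA_l$. If $\det A$ is identically zero, no sample in general position is recovered. Otherwise $\det A$ is nonzero at some admissible point. Some sample in general position is then recovered, and (P3) holds by Lemma 2.1.

Conversely, let $B$ and $\rho$ be as in Lemma 2.1, with $B$ of size $n_1\times n_2$. If $\rho>\min\{n_1,n_2\}$, output a zero matrix. Otherwise, clear denominators and output
$$\begin{pmatrix}B&C_1\\ C_2&0\end{pmatrix},\tag{8}$$
where $C_1$ and $C_2$ consist of new variables and have sizes $n_1\times(n_1-\rho)$ and $(n_2-\rho)\times n_2$.

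If (8) is nonsingular, then $n_1+n_2-\rho\le\operatorname{rank}B+(n_1-\rho)+(n_2-\rho)$, so $\operatorname{rank}B\ge\rho$. If $B$ has a nonzero minor of order $\rho$, choose $C_1$ and $C_2$ to select the complementary rows and columns. The determinant of (8) is then that minor, up to sign. ∎

Kabanets and Impagliazzo [11] proved that if the set of identically zero symbolic determinants belongs to NP, then either $\mathrm{NEXP}\not\subset\mathrm{P/poly}$ or the permanent has no arithmetic formulas of polynomial size over $\mathbb Z$. Theorem 4.2 therefore has the following consequence.

**Corollary 4.1**
Suppose that the failure of (P3) always has a certificate that can be checked in polynomial time, such as a subcollection that violates a counting inequality. Then either $\mathrm{NEXP}\not\subset\mathrm{P/poly}$ or the permanent has no arithmetic formulas of polynomial size over $\mathbb Z$.

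**Remark 4.1**
The corollary is a barrier to proving an exact criterion, and does not assert that none exists. Indeed, (P3) can be tested in randomized polynomial time by evaluating $B$ at a random sample.

For (P2), the obstruction is stronger. The class $\forall\mathbb R$ consists of the problems that reduce to deciding universal first order sentences over the reals. It contains coNP. Deciding whether an integer polynomial of degree at most four has no real zero is complete for this class [14].

**Theorem 4.3**
Deciding (P2) is $\forall\mathbb R$-complete, even when every subset has at most $2d+1$ indices. In particular, unless $\mathrm{NP}=\mathrm{coNP}$, no condition with polynomial time checkable certificates is equivalent to (P2).

**Proof:** Let $Q(\eta_1,\dots,\eta_n)$ be an integer polynomial of degree at most four. Apply Theorem 4.1 to the $1\times1$ matrix
$$A(\xi)=Q(\xi_1+\xi_2,\ \dots,\ \xi_{2n-1}+\xi_{2n}).$$
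If $Q$ has no real zero, then (P2) holds by part (a). If $Q(\eta)=0$, put $\xi_{2i-1}=\eta_i/2+\sigma_i$ and $\xi_{2i}=\eta_i/2-\sigma_i$. This point is admissible for almost all $\sigma$, so (P2) fails by parts (a) and (b).

For membership, call $S$ independent if $\delta(S)=|S|-1$. Such sets have at most $d+1$ indices, so there are polynomially many. A sample is in general position exactly when the Gram determinant of the vectors $[1,\tau_v^T]$, $v\in S$, is nonzero for each independent $S$.

Fix an independent set $S_0$ of largest size. Then (P2) fails exactly when there are a sample in general position and a solution $(z,a_1,\dots,a_s)$ of the equations in Lemma 2.1 with $z\ne0$ and $z|_{S_0}=0$. This is an existential sentence of polynomial length.

Finally, (P2) is coNP-hard, so its membership in NP would give $\mathrm{NP}=\mathrm{coNP}$. ∎

**Remark 4.2**
The subsets in (4) have dimension $d$, and the branches act through their lower dimensional overlaps. Further points on a branch may be covered by lower dimensional subsets, each consisting of new points together with some $X_i$ or $Y_j$. The values of a null vector at the new points are then determined, so the defect does not change.

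## 5. SEMI-SUPERVISED AND RIGID ALIGNMENT

Coverings that are far from local arise naturally in the semi-supervised problem of [3, Section 4]. There, each $I_i$ is a whole data set, with a parametrization $R_iT_i+c_ie^T$ in which $R_i$ is nonsingular. An index shared by several subsets is a labeled correspondence.

These affine changes do not alter the projections $P_i$, so the semi-supervised alignment matrix equals $\Phi$. An unlabeled point belongs to one subset only, and adding it to a $d$-dimensional subset does not change the defect. Theorems 4.2 and 4.3 therefore apply to the recovery of a joint parametrization, with at most $2d+1$ labeled points in each data set and an unbounded number of data sets. For face images, this means five labeled poses per person, some with zero tilt and some with zero pan.

One might hope to avoid Theorem 4.2 by aligning local coordinates with rigid motions instead of affine maps. To first order, this leads to the equations
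$$(\tau_v-\tau_{v'})^T(\dot\tau_v-\dot\tau_{v'})=0\tag{9}$$
for the edges $vv'$ of a graph on $V$, namely the pairs that share a subset. Let $d=2$, and let $J$ be the rotation by a right angle. A sample is *infinitesimally rigid* if every solution of (9) has the trivial form $\dot\tau_v=\beta+\omega J\tau_v$, with $\beta\in\mathbb R^2$ and $\omega\in\mathbb R$.

With one prescribed line, infinitesimal rigidity of almost all samples can be decided in polynomial time by [8] and [9, Corollary 2.4]. A second line changes the problem.

**Theorem 5.1**
Let $F$ and $G$ be the first and second coordinate axes of $\mathbb R^2$. Deciding whether almost all samples of a graph on $V_0\sqcup V_F\sqcup V_G$ are infinitesimally rigid is equivalent to Edmonds' problem.

**Proof:** For $N\ge2$, the property says that (9) has generic rank at least $2N-3$. It reduces to Edmonds' problem by (8).

For the converse, take the slope system of Lemma 4.2 for $A(\xi)=A_0+\sum_l\xi_lA_l$. Take vertices $f_0,\dots,f_a$ of type $F$, vertices $g_0,\dots,g_b$ of type $G$, and the labels $u\in U$ as body vertices. Join all of them to a new body vertex $o$, and join $f_0$ to $g_0$. For each triple $(u,i,j)$, add new vertices $f$ of type $F$ and $g$ of type $G$, the triangle $fgu$, and the edges $ff_i$ and $gg_j$.

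The following holds for almost all samples. After subtracting a unique trivial solution, we may assume that $\dot\tau$ vanishes on the triangle $of_0g_0$. The edges to $o$ confine the velocities of the other $f_i$, $g_j$ and $u$ to lines. These lines are parametrized, respectively, by
$$x_i=(\dot\tau_{f_i})_1,\qquad y_j=(\dot\tau_{g_j})_2,\qquad w_u=\tau_u^T\dot\tau_u/(\tau_u)_2,$$
because $\tau_o$ lies on neither axis and is not parallel to $\tau_u$. Also $x_0=y_0=0$.

On a triangle $fgu$, the velocity has the form $\beta+\omega J\tau$. The edges $ff_i$ and $gg_j$ lie along the axes, and they say exactly that $\beta=(x_i,y_j)^T$. There is an $\omega$, necessarily unique, with $\dot\tau_u=\beta+\omega J\tau_u$ exactly when $\tau_u^T\dot\tau_u=\tau_u^T\beta$. This is equation (3) with $t_u=-(\tau_u)_1/(\tau_u)_2$.

These slopes vary independently. By Lemma 4.2, almost all samples are infinitesimally rigid exactly when $\det A$ is a nonzero polynomial. ∎

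## 6. EXAMPLES

In both examples, $d=2$ and $F,G$ are the coordinate axes.

**Example 6.1**
Let $1,\dots,5$ have type $F$, and let $u,u',v,v',g$ be body indices. Consider the covering
$$L=\{1,\dots,5\},\quad \{1,2,u,u'\},\quad\{5,u,u',g\},\quad\{3,4,v,v'\},\quad\{5,v,v',g\}.$$
Up to symmetry, the first merge must join $L$ to the second subset, and the next must add the third. The union meets the last two subsets in $\{3,4\}$ and $\{5,g\}$, and no further merge is possible. So (P1) fails.

With a second copy of $L$, the last two subsets can be merged in the same way. The two unions share $L\cup\{g\}$ and can then be merged. Hence (P2) holds, and the condition of Proposition 3.1(b) is strictly weaker than (P1).

**Example 6.2**
Consider the slope system with the triples $(l,0,0)$ for $l=1,2,3$ and the six equations
$$y_1=t_1x_1=t_2x_2,\qquad y_2=t_3x_2=t_1x_3,\qquad y_3=t_2x_3=t_3x_1.$$
Its pattern has 19 points. There are six equations in the six unknowns shown, but the last follows from the other five for all nonzero slopes. This is the commutativity identity behind Pappus' theorem. By Lemma 4.1, every sample in general position has defect one.

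Now add the triple $(4,0,0)$ and replace the last equation by $y_3=t_4x_1$. The system reduces to $(t_3-t_4)x_1=0$. A sample in general position is recovered unless $\tau_3$ and $\tau_4$ are collinear with the origin. The origin is not a data point, so the dimensions of subsets do not detect this failure.

## 7. CONCLUSION

We have determined the complexity of the fully overlapped condition of [3], and of its two best possible replacements, for data with two flat branches of which neither contains the other. The condition itself is NP-complete, although allowing repeated subsets makes it both weaker and efficiently checkable. Recovery for all samples in general position is $\forall\mathbb R$-complete. Recovery for almost all samples is equivalent to Edmonds' problem, in contrast with the case without branches.

The construction of Section 4 reuses some points in many subsets. We do not know whether Theorem 4.2 remains true for nearest neighbor coverings, or when each point lies in a bounded number of subsets.
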